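# Sharp Root Structure of Polynomial Root Radius Minimizers under Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the root radius over real or complex monic polynomials of degree $n$ subject to $k$ independent affine constraints, $1\le k\le n$. Eaton, Grundel, Gürbüzbalaban and Overton proved that some optimal polynomial has at most $k-1$ inactive roots. We show that it can be chosen to have, in addition, at most $3k-2$ distinct roots in the complex case and at most $3k-1$ in the real case. Both numbers are best possible for every $k$ and every $n$ at least as large as the bound. We also characterize exactly the polynomials that are strict local minimizers for some system of $k$ constraints. They are those with at most $k-1$ inactive roots and at most $2k-1$ distinct active roots, where real active roots are not counted in the real case. Consequences include sharp bounds for Hurwitz stabilization and, for fixed $k$ and rational data, global optimization in polynomial time.

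**Keywords** root radius · multiple roots · stable polynomials · fixed-order control

**Mathematics Subject Classification** 90C26, 30C15, 93D15

## 1 Introduction

The root radius $\rho(p)$ of a polynomial $p$ is the radius of the smallest closed disk about the origin that contains its roots. Roots on the boundary of this disk are called *active*, and the others *inactive*. Minimizing $\rho$ over an affine family of monic polynomials is a basic nonconvex problem. In discrete-time control, it amounts to finding the controller of a given order with the best asymptotic decay rate.

Eaton, Grundel, Gürbüzbalaban and Overton [7] showed that, under $k$ affine constraints, some optimal polynomial has at most $k-1$ inactive roots. Their theorem gives no information about multiplicities. For $k=1$, Blondel, Gürbüzbalaban, Megretski and Overton [2], extending work of Chen [4], had shown that one distinct root suffices over $\mathbb C$ and two suffice over $\mathbb R$.

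We obtain the sharp multiplicity result for every $k$. There is always an optimal polynomial $uq$ such that $\deg u\le k-1$ and all roots of $q$ are active. Moreover, $q$ has at most $2k-1$ distinct roots in the complex case, and at most $k-1$ distinct nonreal conjugate pairs in the real case (Theorem 4.1). This contains the structure theorems just quoted.

We then prove a converse (Theorem 4.2). The bounds on the inactive roots and on the distinct active roots are the only restrictions on a strict local minimizer: every polynomial that obeys them is a strict local minimizer for some $k$ constraints. If its inactive roots are sufficiently close to the origin, it can be made the unique global minimizer. The positions and multiplicities of the active roots are arbitrary.

For example, among complex monic quartics whose coefficients satisfy $a_1=1$ and $a_0+a_3=0$, the only optimal polynomial is $z^4+z$. Thus two constraints can force four distinct roots. By our theorem they can never force five over $\mathbb C$, whatever the degree.

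The closest earlier results on multiplicities for $k>1$ are due to Debus, Riener and Schabert [5], who built on work on real-rooted polynomials [11]. They consider codimension $k$ slices of the set of monic polynomials with all roots in a closed half-plane. They show that a local extreme point of a slice has at most $k$ interior roots and $2k$ distinct boundary roots. They deduce that every nonempty slice contains a polynomial with at most $k+2$ interior roots and $2k+4$ distinct boundary roots. A bound that is linear in $k$ and independent of $n$ is therefore known in that setting.

Our upper bound combines their perturbation of boundary roots with the optimality argument of [7] and a generic uniqueness lemma. Most of the work lies in the converse. There we construct constraints under which each inactive root is coupled to the active roots through a second-order term of a definite sign.

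Section 2 gives extremal examples for $k=2$. Section 3 develops the perturbation lemmas, and Section 4 proves the main theorems. Section 5 treats the root abscissa and applications to control, and Section 6 lists remaining questions. One estimate is proved in the Appendix.

## 2 The First New Case

Let $p=z^n+a_{n-1}z^{n-1}+\dots+a_0$, with $n\ge2$ and $\rho(p)\le1$. The quotient of $p(z)$ by $z^n\overline{p(1/\bar z)}$ is a finite Blaschke product, so the Schwarz–Pick inequality at the origin gives
$$|a_1-a_0\bar a_{n-1}|\le 1-|a_0|^2. \tag{1}$$
If $|a_0|=1$, then all roots lie on the unit circle and $a_j=a_0\bar a_{n-j}$.

Take complex coefficients, $n=4$, and the constraints $a_1=1$, $a_0+a_3=0$. If $\rho(p)\le 1$, then (1) reads $1+|a_0|^2\le1-|a_0|^2$. Hence $p=z(z^3+a_2z+1)$, and the coefficient symmetry of the cubic factor gives $a_2=0$. The unique optimizer is $z^4+z$.

Now take real coefficients, $n=5$, and the constraints $a_1=-1$, $a_0=a_4$. The same reasoning gives first $p=z(z^4+a_3z^2+a_2z-1)$ and then $a_2=a_3=0$. The unique optimizer is $z^5-z$, which has five distinct roots.

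In both examples a single constraint controls the inactive root and one coefficient of the active factor at the same time. The general construction uses this mechanism up to $k-1$ times.

## 3 Root Perturbations on Affine Sets

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Write $\mathcal P_m$ for the polynomials over $\mathbb F$ of degree at most $m$, and $\mathcal P_m^1$ for the monic ones of degree $m$. We set $\mathcal P_{-1}=\{0\}$ and $\rho(1)=0$, and use the Euclidean norm on coefficients.

Fix $1\le k\le n$. Let $\mathcal L$ be the open set of $\mathbb F$-linear maps $L:\mathcal P_n\to\mathbb F^k$ that map $\mathcal P_{n-1}$ onto $\mathbb F^k$. The sets
$$\mathcal A(L)=\{p\in\mathcal P_n^1: Lp=0\},\qquad L\in\mathcal L,$$
are exactly the families defined by $k$ independent affine constraints. Since $\rho$ is continuous on $\mathcal P^1_n$ and has compact sublevel sets, the minimum
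$$\gamma(L)=\min_{p\in\mathcal A(L)}\rho(p) \tag{2}$$
is attained. For $t>0$, the linear map $S_tp(z)=t^np(z/t)$ preserves $\mathcal P_n^1$ and multiplies roots by $t$. It allows us to normalize a positive root radius to $1$.

Let $r(p)$ be the number of inactive roots of $p$, counted with multiplicity, and let
$$s(p)=\begin{cases}\text{the number of distinct active roots of }p,&\mathbb F=\mathbb C,\\ \text{the number of distinct nonreal active roots of }p,&\mathbb F=\mathbb R.\end{cases}$$
We call $p$ **$k$-admissible** if
$$r(p)\le k-1\quad\text{and}\quad s(p)\le 2k-1 .$$
In the real case $s(p)$ is even, and there are at most two real active roots. A $k$-admissible polynomial therefore has at most $\nu$ distinct roots, where
$$\nu=3k-2\quad(\mathbb F=\mathbb C),\qquad \nu=3k-1\quad(\mathbb F=\mathbb R).$$

### 3.1 Necessary conditions for optimality

The first lemma is a linear version of the implicit function argument in [7].

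**Lemma 3.1 (Dimension bound)** *Let $p$ be a local minimizer of $\rho$ on $\mathcal A(L)$ with $\rho(p)=1$. Let $E\subset\mathcal P_n$ be a real-linear subspace on which $L$ is injective, and suppose that $\rho(p+h)\le1$ for all small $h\in E$. Then $\dim_{\mathbb R}E<\dim_{\mathbb R}\mathbb F^k$.*

*Proof* Otherwise $L|_E$ is bijective, and so is $LS_t|_E$ for $t$ near $1$. Put
$$h_t=-(LS_t|_E)^{-1}LS_tp,$$
so that $h_t\to0$ as $t\uparrow1$. For $t$ near $1$, the polynomial $S_t(p+h_t)$ has degree $n$, lies in $\ker L$, and has root radius at most $t$. Its monic multiple is feasible and tends to $p$, contradicting local minimality. ∎

The space $E_2$ in the next proof is the analogue for the circle of the perturbations used in [5, 11].

**Lemma 3.2 (Admissibility)** *A polynomial $p\in\mathcal A(L)$ is $k$-admissible in each of the following cases:*

1. *$p$ is a strict local minimizer;*
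2. *$\mathbb F=\mathbb R$, and $p$ is optimal and is not the midpoint of two distinct optimal polynomials.*

*Proof* The polynomial $z^n$ is admissible, so we may assume $\rho(p)=1$. Write $r=r(p)$, $s=s(p)$ and $p=uq$, where $u$ and $q$ are the monic inactive and active factors. Let $\Gamma$ be the set of roots counted by $s$, and define
$$E_1=q\,\mathcal P_{r-1},\qquad E_2=\Big\{p(z)\sum_{\zeta\in\Gamma}x_\zeta\,\mathrm i\,\frac{z+\zeta}{z-\zeta}:\ x_\zeta\in\mathbb R\Big\}.$$
In the real case we also require $x_{\bar\zeta}=-x_\zeta$, which makes the elements of $E_2$ real and of degree less than $n$. We have $\dim_{\mathbb F}E_1=r$. The real dimension of $E_2$ is $s$ in the complex case and $s/2$ in the real case. Neither space contains a nonzero scalar multiple of $p$.

Small perturbations in $E_1$ keep the root radius equal to $1$, by continuity of the roots of $u$. For $E_2$, write $p=gf$ with $f=\prod_{\zeta\in\Gamma}(z-\zeta)$. Up to a constant factor, $e^{-\mathrm is\theta/2}f(e^{\mathrm i\theta})$ is real, and it changes sign at each point of $\Gamma$. The functions $\mathrm i(z+\zeta)/(z-\zeta)$ are real on the unit circle. For small $h\in E_2$, the same expression with $f+h/g$ in place of $f$ is therefore real and still changes sign near each of these $s$ points. So all roots of $f+h/g$ lie on the circle, and $\rho(p+h)\le1$.

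Suppose that $Lh=0$ for some nonzero $h$ in $E_1$ or $E_2$. For small real $\tau\ne0$, the monic multiple of $p+\tau h$ is then feasible, differs from $p$, and has root radius at most $1$. This is impossible in case 1. In case 2, the polynomials $p\pm\tau h$ are already monic and have midpoint $p$, which is again impossible.

Lemma 3.1 thus applies to both spaces, and gives $r<k$ and $s<2k$. ∎

### 3.2 Uniqueness for generic constraints

**Lemma 3.3 (Generic uniqueness)** *Problem (2) has a unique solution for all $L$ outside a nowhere dense semialgebraic subset of $\mathcal L$.*

*Proof* We use an envelope argument. By the Tarski–Seidenberg theorem, $\gamma$ is a semialgebraic function of the real coordinates of $L$. Such a function is continuously differentiable outside a nowhere dense semialgebraic set [6, Chapter 7]. Let $L$ be a point of differentiability. If $\gamma(L)=0$, the only solution is $z^n$, so suppose that $\gamma(L)>0$.

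Let $p$ be optimal, and let $H:\mathcal P_n\to\mathbb F^k$ be linear with $Hp=0$. Then $\gamma(L+\tau H)\le\gamma(L)$ for small real $\tau$ of either sign, so $\gamma'(L)H=0$.

Two distinct optimal polynomials $p_1,p_2$ would be linearly independent, since both are monic. Every $H$ could then be written as $H_1+H_2$ with $H_jp_j=0$, giving $\gamma'(L)=0$. This contradicts $\gamma(LS_t)=\gamma(L)/t$. ∎

### 3.3 Estimates for the active factor

Fix $q_*\in\mathcal P_N^1$, $N\ge1$, with all roots on the unit circle and $s(q_*)\le2k-1$. Put $\beta=q_*(0)$, so that $|\beta|=1$. Choose a subset $Z$ of the unit circle that contains the roots of $q_*$ and consists of

- $2k-1$ points, if $\mathbb F=\mathbb C$;
- the points $\pm1$ and $k-1$ nonreal conjugate pairs, if $\mathbb F=\mathbb R$.

Fix $0<\sigma<1$. Let $X$ be the compact set of $q\in\mathcal P_N^1$ whose roots $\zeta_1,\dots,\zeta_N$ lie in the annulus $\sigma\le|z|\le1$. For $q\in X$ write
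$$d=q-q_*=\sum_j d_jz^j,\quad \delta=1-|q(0)|,\quad D=\sum_{i=1}^N\operatorname{dist}(\zeta_i,Z)^2,\quad b=\Big(\sum_{j=0}^{k-1}|d_j|^2\Big)^{1/2},$$
where $d_j=0$ for $j\ge N$. Note that $0\le1-|\zeta_i|\le\delta\le|d_0|$. The positive constants $c,C$ below, and those in $O(\cdot)$, do not depend on $q$. A *functional* means an $\mathbb F$-linear map $\mathcal P_{N-1}\to\mathbb F$.

For $q$ near $q_*$, we can write $\zeta_i=\omega_i+\xi_i$, where the $\omega_i$ are the roots of $q_*$ and $D=\sum|\xi_i|^2$. Expanding the product gives
$$d=-q_*\sum_i\frac{\xi_i}{z-\omega_i}+O(D),\qquad \|d\|^2\le CD. \tag{3}$$

On all of $X$ we have $1/\bar\zeta_i=\zeta_i+O(\delta)$, and hence
$$z^N\overline{q(1/\bar z)}=\overline{q(0)}\prod_i(z-1/\bar\zeta_i)=\overline{q(0)}\,q(z)+O(\delta).$$
For $q_*$ this holds with no error term. Subtracting, we obtain
$$\bar d_j=\bar\beta\,d_{N-j}+O(|d_0|),\qquad 0\le j\le N. \tag{4}$$
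So for each functional $\varphi$ there is a functional $\varphi^\sharp$ with
$$\varphi^\sharp(d)=\overline{\varphi(d)}+O(|d_0|)\qquad(q\in X). \tag{5}$$
This lets us imitate complex conjugation with complex-linear constraints.

**Lemma 3.4 (Growth estimate, I)** *There is a functional $\ell$ such that*
$$\operatorname{Re}\ell(d)\ \ge\ D+\|d\|^2-C(b^2+\delta)\qquad\text{for all }q\in X.$$

The proof is in the Appendix.

We now bring in the inactive factor. Let $u_*\in\mathcal P_r^1$, with $0\le r\le k-1$ and $\rho(u_*)<\sigma$. Choose $\sigma'$ with $\rho(u_*)<\sigma'<\sigma$, and define
$$I_q(R)=\frac1{2\pi\mathrm i}\oint_{|z|=\sigma'}\frac{R(z)\,dz}{z\,u_*(z)\,q(z)} .$$
For a polynomial $R$ over $\mathbb F$, this number lies in $\mathbb F$. For $1\le j\le r$ put
$$h_j(q)=I_q(z^{r-j}),\qquad \Delta_j=h_j(q)-h_j(q_*).$$

**Lemma 3.5 (Growth estimate, II)** *There are functionals $\ell_0,\dots,\ell_r$ and $\varphi_{r+1},\dots,\varphi_{k-1}$ such that*
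$$\Psi(q)=\ell_0(d)+\sum_{j=1}^r\ell_j(d)\,\Delta_j$$
*satisfies*
$$\operatorname{Re}\Psi(q)\ \ge\ c\|d\|^2-C\Big(\delta+|d_0|^2+\sum_{j=r+1}^{k-1}|\varphi_j(d)|^2\Big) \tag{6}$$
*for all $q\in X$ near $q_*$.*

*Moreover, for $\sigma=1/2$ there is an $\eta\in(0,1/8]$, depending only on $\mathbb F,q_*,k,r$, with the following property. If $\rho(u_*)\le\eta$, the functionals can be chosen so that (6) holds on all of $X$.*

*Proof* In both parts we take $\ell_0=\ell$ from Lemma 3.4.

*The local estimate.* For $1\le j\le k-1$, set
$$\varphi_j(a)=\frac1{2\pi\mathrm i}\oint_{|z|=\sigma'}\frac{z^{r-j}a(z)\,dz}{z\,u_*(z)\,q_*(z)^2}.$$
Since $1/q-1/q_*=-d/(qq_*)$, we have
$$\Delta_j=-\varphi_j(d)+O(\|d\|^2),\qquad 1\le j\le r. \tag{7}$$

Let $Y$ be the space of $a\in\mathcal P_{N-1}$ for which all poles of $a/q_*$ are simple. We claim that $a\in Y$ must vanish if
$$a(0)=0,\qquad \varphi_j(a)=0\ \ (1\le j<k),\qquad \bar a_j=\bar\beta a_{N-j}\ \ (0\le j\le N). \tag{8}$$
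Put $W=z^{k-r}u_*$, which has degree $k$. The first two conditions say that the contour integral of $Ra/(Wq_*^2)$ vanishes for $R=W/z$ and for $R=1,z,\dots,z^{k-2}$. These polynomials span $\mathcal P_{k-1}$. The integral also vanishes when $W$ divides $R$, so it vanishes for every polynomial $R$. Thus $a/(Wq_*^2)$ has no pole inside the contour, that is, $W$ divides $a$.

Suppose that $a\ne0$. Then $y=a/q_*$ has at least $k$ zeros in the open unit disk, counted with multiplicity. The last condition in (8) gives $y(z)=\overline{y(1/\bar z)}$, so $y$ has at least $2k$ zeros on the Riemann sphere. Its poles are simple and lie among the roots of $q_*$. In the real case, the identity $y(z)=y(1/z)$ excludes simple poles at $\pm1$. Hence $y$ has at most $s(q_*)\le2k-1$ poles. A nonzero rational function has equally many zeros and poles, so the claim follows.

The conditions (8) are real-linear, so on $Y$ the norm of $a$ is at most a constant times the size of their residuals. By (3), $d$ is within $O(D)$ of $Y$. Using (4), we conclude that near $q_*$
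$$b^2\le\|d\|^2\le C(G+D^2),\qquad\text{where } G=|d_0|^2+\sum_{j=1}^{k-1}|\varphi_j(d)|^2 .$$
Insert this in Lemma 3.4. Near $q_*$ the term $D$ absorbs $CD^2$, leaving
$$\operatorname{Re}\ell(d)\ge\|d\|^2-C_1(G+\delta)$$
for some constant $C_1$. By (5) and (7),
$$\operatorname{Re}\big(-\varphi_j^\sharp(d)\Delta_j\big)\ge\tfrac12|\varphi_j(d)|^2-C|d_0|^2-C\|d\|^3,\qquad 1\le j\le r.$$
Taking $\ell_j=-2C_1\varphi_j^\sharp$ and shrinking the neighborhood proves (6).

*The global estimate.* Take $\sigma=1/2$ and $\sigma'=1/4$, and now let $\varphi_j(a)=a_j$ be the coefficient of $z^j$. Suppose first that $u_*=z^r$. Then $\Delta_j$ is the $j$th Taylor coefficient of $-d/(qq_*)$, so on $X$
$$\Delta_j=-\beta^{-2}d_j+O\big(|d_0|+\dots+|d_{j-1}|\big).$$
Put $\ell_j=-K_j\beta^2\varphi_j^\sharp$ with $K_j>0$. By (5),
$$\operatorname{Re}\big(\ell_j(d)\Delta_j\big)\ge K_j\Big(\tfrac12|d_j|^2-C\sum_{i<j}|d_i|^2\Big),$$
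where $C$ does not depend on $K_1,\dots,K_r$. Add these inequalities to that of Lemma 3.4. Choose $K_r,K_{r-1},\dots,K_1$, in this order, so large that $K_j|d_j|^2/2$ absorbs all negative multiples of $|d_j|^2$ in the sum. This gives (6) on $X$.

Finally, keep these functionals and replace $z^r$ by $u_*$ with $\rho(u_*)\le1/8$. By its integral formula, each $\Delta_j$ changes by $O(\rho(u_*)\|d\|)$, uniformly in $u_*$. Thus $\Psi$ changes by $O(\rho(u_*)\|d\|^2)$, and (6) persists with $c/2$ in place of $c$ when $\rho(u_*)$ is small enough. ∎

## 4 The Structure of Optimal Polynomials

**Theorem 4.1 (Activity and multiplicity)** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $1\le k\le n$, and let $L\in\mathcal L$. Problem (2) has an optimal solution $p=uq$, with $u$ and $q$ monic over $\mathbb F$, such that*
$$\deg u\le k-1,\qquad \text{every root of } q \text{ has modulus } \gamma(L),\qquad s(q)\le2k-1 .$$
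*In particular, $p$ has at most $k-1$ inactive roots and at most $\nu$ distinct roots.*

*If $\mathbb F=\mathbb R$, or if the optimal solution is unique, then $p$ can be taken to be $k$-admissible. Uniqueness holds for all $L$ outside a nowhere dense semialgebraic set.*

*Proof* A $k$-admissible polynomial has the stated factorization, with $u$ its inactive factor. If $\mathbb F=\mathbb R$, choose an optimal polynomial of largest norm. It is not the midpoint of two distinct optimal polynomials, so it is admissible by Lemma 3.2. Over either field, a unique optimizer is a strict local minimizer and is admissible by the same lemma. The last assertion is Lemma 3.3.

It remains to treat an arbitrary $L$ over $\mathbb C$. By Lemma 3.3 there are $L_m\to L$ whose problems have unique, and hence admissible, optimizers $p_m$.

Let $\hat p$ be optimal for $L$, and choose a subspace $V\subset\mathcal P_{n-1}$ on which $L$ is bijective. For large $m$, the polynomial $\hat p-(L_m|_V)^{-1}L_m\hat p$ lies in $\mathcal A(L_m)$, and it tends to $\hat p$. Therefore
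$$\limsup_m\rho(p_m)\le\gamma(L).$$

Write $p_m=u_mq_m$, with $u_m$ the inactive factor. After passing to a subsequence, we may assume that $\deg u_m$ and the list of root multiplicities of $q_m$ are constant, and that all roots converge. The limit $p=uq$ lies in $\mathcal A(L)$ and is optimal. We have $\deg u\le k-1$. The factor $q$ has at most $2k-1$ distinct roots, each of modulus $\lim\rho(p_m)=\gamma(L)$. ∎

**Theorem 4.2 (Characterization of minimizers)** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $1\le k\le n$.*

1. *A polynomial $p_*\in\mathcal P_n^1$ is a strict local minimizer of $\rho$ on $\mathcal A(L)$ for some $L\in\mathcal L$ if and only if it is $k$-admissible.*
2. *Let $0\le r\le k-1$, and let $q_*\in\mathcal P^1_{n-r}$ have all its roots on the unit circle, with $s(q_*)\le2k-1$. There is an $\eta\in(0,1)$ such that, for every $u_*\in\mathcal P_r^1$ with $\rho(u_*)\le\eta$, the polynomial $p_*=u_*q_*$ is the unique global minimizer of $\rho$ on $\mathcal A(L)$ for some $L\in\mathcal L$.*

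*Proof* Necessity in part 1 is Lemma 3.2. We prove sufficiency together with part 2.

The polynomial $z^n$ is the unique minimizer in any family that contains it. In part 1 we may therefore assume that $\rho(p_*)=1$. Write $p_*=u_*q_*$, with inactive factor $u_*$ of degree $r$, and choose $\sigma\in(\rho(u_*),1)$. In part 2, take $\sigma=1/2$ and $\eta$ from Lemma 3.5.

Use the notation of Section 3.3 with $N=n-r$. Lemma 3.5 supplies functionals for which (6) holds on a set $X_0$. In part 1, $X_0$ is a neighborhood of $q_*$ in $X$. In part 2, $X_0=X$.

*Step 1: the constraints.* Since $u_*$ and $q_*$ are coprime,
$$\mathcal P_{n-1}=u_*\mathcal P_{N-1}\oplus q_*\mathcal P_{r-1}.$$
Define linear maps $\Pi:\mathcal P_{n-1}\to\mathcal P_{N-1}$ and $\Lambda:\mathcal P_{N-1}\to\mathcal P_r$ by
$$\Pi(u_*a+q_*v)=a,\qquad \Lambda a=\beta\,\ell_0(a)\,u_*+\sum_{j=1}^r\ell_j(a)\big(z^{r-j}-\beta\,h_j(q_*)\,u_*\big).$$
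For $p\in\mathcal P_n^1$, put $a=\Pi(p-p_*)$. Given $0<\varepsilon\le1$, impose
$$p-p_*\equiv\varepsilon\,\Lambda a\pmod{z\,u_*},\qquad \varphi_j(a)=0\quad(r<j<k). \tag{9}$$
These are $(r+1)+(k-1-r)=k$ affine equations over $\mathbb F$, and $p_*$ satisfies them.

*Step 2: exclusion of competitors.* We show that the following holds for all sufficiently small $\varepsilon$: if $p=uq$ satisfies (9), with $q\in X_0$, $u\in\mathcal P_r^1$ and $\rho(u)\le1$, then $p=p_*$. The constants in this step do not depend on $\varepsilon$, $u$ or $q$.

Put $v=u-u_*$, whose norm is bounded. From $p-p_*=u_*d+q_*v+vd$ we get
$$a=d+\Pi(vd)=O(\|d\|).$$
Reducing (9) modulo $u_*$ gives $vq\equiv\varepsilon\Lambda a$. Multiplication by $q$ is invertible modulo $u_*$, and its inverse is uniformly bounded on the compact set $X$. Hence
$$v=O(\varepsilon\|d\|),\qquad a=d+O(\varepsilon\|d\|^2),\qquad \varphi_j(d)=O(\varepsilon\|d\|^2)\quad(r<j<k). \tag{10}$$

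The map $I_q$ vanishes on multiples of $zu_*$. Also
$$I_q(p)=1,\qquad I_q(p_*)=\frac{\beta}{q(0)},\qquad I_q(u_*)=\frac1{q(0)}.$$
The first identity holds because $u/(zu_*)$ has all its poles inside the contour and behaves like $1/z$ at infinity. The other two follow from Cauchy's formula. Applying $I_q$ to (9) yields
$$\frac{\beta}{q(0)}=1-\varepsilon I_q(\Lambda a). \tag{11}$$
In particular, $d_0=O(\varepsilon\|d\|)$. By the definition of $\Lambda$,
$$I_q(\Lambda d)=\frac{\beta}{q(0)}\ell_0(d)+\sum_{j=1}^r\ell_j(d)\Big(h_j(q)-\frac{\beta}{q(0)}h_j(q_*)\Big)=\Psi(q)+O(|d_0|\,\|d\|).$$
Together with (10), this turns (11) into
$$\frac{\beta}{q(0)}=1-\varepsilon\Psi(q)+O(\varepsilon^2\|d\|^2).$$

The squared modulus of the left side is $(1-\delta)^{-2}\ge1+2\delta$. Since $\Psi(q)=O(\|d\|)$, it follows that
$$\delta+\varepsilon\operatorname{Re}\Psi(q)\le C\varepsilon^2\|d\|^2 .$$
On the other hand, (6), (10) and the bound on $d_0$ give
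$$\operatorname{Re}\Psi(q)\ge c\|d\|^2-C\delta-C\varepsilon^2\|d\|^2.$$
Combining the last two inequalities,
$$(1-C\varepsilon)\,\delta+\varepsilon\,(c-C\varepsilon)\,\|d\|^2\le0 .$$
For small $\varepsilon$ this forces $d=0$, and then $v=0$ by (10).

*Step 3: factorization of competitors.* Every monic $p$ sufficiently close to $p_*$ with $\rho(p)\le1$ factors as in Step 2, by continuity of roots. So in part 1, $p_*$ is a strict local minimizer subject to (9).

In part 2 we claim that, for small $\varepsilon$, every solution of (9) with $\rho(p)\le1$ factors as in Step 2. Otherwise there are $\varepsilon_m\to0$ and corresponding solutions $p_m$, with $\rho(p_m)\le1$, that do not. By compactness we may assume that $p_m\to\hat p$. Then $\hat p\equiv p_*$ modulo $zu_*$, so $\hat p=u_*\hat q$ with $\hat q(0)=\beta$. The roots of $\hat q$ lie in the closed unit disk and their product has modulus $1$, so they lie on the circle. For large $m$, the polynomial $p_m$ therefore has $r$ roots in $|z|<\sigma$ and $N$ roots in $\sigma\le|z|\le1$. This gives the required factorization over $\mathbb F$, a contradiction. Hence $p_*$ is the unique global minimizer subject to (9).

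If the equations (9) are dependent, replace their solution set by an affine subspace of it that has dimension $n-k$ and contains $p_*$. Both conclusions are preserved. ∎

**Corollary 4.3 (Sharpness)** *Over either field, for every $k\ge1$ and $n\ge\nu$, there is an $L\in\mathcal L$ whose unique optimizer has root radius $1$, exactly $k-1$ inactive roots, and exactly $\nu$ distinct roots.*

*Proof* Apply Theorem 4.2(2) with $r=k-1$. In the complex case, choose $q_*$ with $2k-1$ distinct roots. In the real case, choose $q_*$ with roots at $\pm1$ and at $k-1$ nonreal conjugate pairs. This is possible because $n\ge\nu$. Let $u_*$ have $k-1$ distinct small real roots. ∎

**Remark 4.4** For $k=1$, Theorem 4.1 gives an optimizer $(z-\zeta)^n$ over $\mathbb C$ and $(z-\gamma)^m(z+\gamma)^{n-m}$ over $\mathbb R$. These are the two root radius structure theorems of [2].

**Remark 4.5** By Theorem 4.2(1), the least number of affine constraints that make a given monic $p\ne z^n$ a strict local minimizer is exactly
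$$1+\max\{r(p),\ \lfloor s(p)/2\rfloor\}.$$
Theorem 4.2 also shows that the multiplicity patterns of unique global minimizers are exactly those of the $k$-admissible polynomials.

## 5 Consequences for Feedback Control

Let $\alpha(p)$ denote the root abscissa, the largest real part of a root of $p$. The polynomial $p$ is *Hurwitz stable* if $\alpha(p)<0$, and *Schur stable* if $\rho(p)<1$. The infimum of $\alpha$ over $\mathcal A(L)$ need not be attained, which is why the abscissa was left aside in [7]. The sharp bound on the number of distinct roots carries over nevertheless.

**Corollary 5.1 (Root abscissa)** *The infimum of $\alpha$ over $\mathcal A(L)$ equals its infimum over the members with at most $\nu$ distinct roots. In particular, if $\mathcal A(L)$ has a Hurwitz stable member, then it has one with at most $\nu$ distinct roots. For $n\ge\nu$, neither statement holds for all $L\in\mathcal L$ with $\nu-1$ in place of $\nu$.*

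*Proof* Let $p\in\mathcal A(L)$ and $\tau>\alpha(p)$. For large real $R$, the roots of $p$ lie in the disk $|z+R|<R+\tau$. Apply Theorem 4.1 to the family $\{f(z-R):f\in\mathcal A(L)\}$ and translate back. We obtain a member of $\mathcal A(L)$ with at most $\nu$ distinct roots, all in that disk. Its abscissa is less than $\tau$.

For sharpness, take $L$ and its optimizer $p_*$ from Corollary 4.3. By compactness and uniqueness, there is a $t>1$ such that every $p\in\mathcal A(L)$ with $\rho(p)<t$ has at least $\nu$ distinct roots. Consider the linear automorphism of $\mathcal P_n$ given by
$$Mf(z)=(1-z)^nf\Big(t\,\frac{1+z}{1-z}\Big).$$
The polynomial $Mf$ is Hurwitz stable of degree $n$ exactly when $f$ has degree $n$ and $\rho(f)<t$. In that case their roots correspond bijectively. The monic elements of degree $n$ in $M(\ker L)$ thus form an affine family of codimension $k$ that contains a Hurwitz stable multiple of $Mp_*$. All its Hurwitz stable members have at least $\nu$ distinct roots. ∎

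For open half-planes, this replaces the bound $3k+6$ that follows from [5] by the exact value. The result of [5] also covers closed half-planes, which we do not treat.

The authors of [7] asked whether global optimization with more than one constraint can be done efficiently. It can be done in polynomial time when $k$ is fixed. The passage from few distinct roots to an algorithm is familiar from the degree principle for symmetric polynomials [10, 11], and any bound independent of $n$ would serve for it.

**Corollary 5.2 (A fixed number of constraints)** *Fix $k$, and suppose that the entries of $L$ have rational real and imaginary parts. The following can be computed exactly, as algebraic numbers, in time polynomial in the input length: the optimal root radius, the roots of a polynomial attaining it, and the infimal abscissa (or the fact that it is $-\infty$). Hence the existence of a Schur or Hurwitz stable member is decidable in polynomial time.*

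*Proof* There are at most $(n+1)^\nu$ tuples of nonnegative integers $m_1,\dots,m_\nu$ with sum $n$. For each tuple, consider the set of $(t,\zeta)\in\mathbb R\times\mathbb C^\nu$ defined by
$$\prod_{j=1}^\nu(z-\zeta_j)^{m_j}\in\mathcal A(L),\qquad t\ge0,\qquad|\zeta_j|^2\le t^2\quad(1\le j\le\nu).$$
For the abscissa, replace the inequalities by $\operatorname{Re}\zeta_j\le t$. When $\mathbb F=\mathbb R$, membership in $\mathcal A(L)$ includes the equations saying that the coefficients are real.

Each set is described by $O(n)$ polynomials in $2\nu+1$ real variables, of degree $O(n)$ and polynomial bit length. In a fixed number of variables, an adapted cylindrical algebraic decomposition with sample points can be computed in polynomial time [1, Chapter 11]. Taking $t$ as the first coordinate, we obtain the infimum of $t$ on each set, and a point attaining it when there is one. By Theorem 4.1 and Corollary 5.1, the least of these infima is the required value. ∎

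Some restriction on $k$ is needed for the Hurwitz problem unless P = NP, since Löfberg [9] has shown that it is NP-hard for general affine families. Liu [8] gives a polynomial-time stabilization algorithm in the opposite regime, where the number of effective free parameters is fixed.

To apply these results, take a real, strictly proper scalar plant of order $m$, with coprime numerator and denominator. Consider proper controllers of order $m-1-k$, where $1\le k\le m-1$. As explained in [7, Section 5], the closed-loop characteristic polynomials form a real affine family of codimension $k$. The best discrete-time decay rate is therefore achieved with at most $3k-1$ distinct closed-loop poles. For rational plant data and fixed $k$, this rate can be computed in polynomial time. For instance, five distinct poles suffice with controllers of order $m-3$, however large $m$ is.

## 6 Concluding Remarks

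We have determined which polynomials are strict local minimizers of the root radius under some system of $k$ affine constraints, and how many distinct roots a global minimizer can be forced to have. Two questions remain open.

First, the global statement in Theorem 4.2 requires the inactive roots to be small. We do not know whether every $k$-admissible polynomial is a unique global minimizer for some $k$ constraints.

Second, for complex problems with more than one solution, the factor $u$ in Theorem 4.1 is obtained as a limit and may have active roots. This does not affect the bounds $k-1$ and $3k-2$, but we have not shown that such problems always have a $k$-admissible solution.

## Appendix

### A.1 Proof of Lemma 3.4

We combine two known ideas. A nonnegative trigonometric polynomial can certify the support of a measure on the circle, as in Carathéodory's moment theory [3]. Also, power sums of order less than $2k$ are affine in the remaining coefficients once the first $k$ coefficients are fixed. The latter fact underlies Riener's proof [10] of Timofte's half-degree principle [12].

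*Proof* Let $\chi=0$ if $\mathbb F=\mathbb C$ and $\chi=1$ if $\mathbb F=\mathbb R$, so that $m=|Z|=2k-1+\chi$. Put $f=\prod_{\omega\in Z}(z-\omega)$. There are $t_0,\dots,t_m\in\mathbb F$ such that the function
$$T(\zeta)=\operatorname{Re}\sum_{j=0}^mt_j\zeta^{-j}$$
equals $|f(\zeta)|^2$ on the unit circle, and $t_m=2f(0)$. In the real case $f(0)=-1$, so $t_{2k}=-2$.

The roots of $f$ are simple, so $T(\zeta)\ge c\operatorname{dist}(\zeta,Z)^2$ on the circle. Both sides are Lipschitz on the annulus $\sigma\le|\zeta|\le1$, and $1-|\zeta_i|\le\delta$. Hence
$$\sum_iT(\zeta_i)\ge cD-C\delta. \tag{12}$$
Let $\pi_j(q)=\sum_i\zeta_i^{-j}$. Since $T$ vanishes at the roots of $q_*$,
$$\sum_iT(\zeta_i)=\operatorname{Re}\sum_{j=1}^mt_j\big(\pi_j(q)-\pi_j(q_*)\big). \tag{13}$$

Expand $y=d/q_*=\sum y_jz^j$ and $x=d/q=\sum x_jz^j$ at the origin. Each $y_j$ is a functional of $d$. We have
$$\frac{zq'}{q}=-\sum_{j\ge1}\pi_j(q)z^j,\qquad \frac{q'}q-\frac{q_*'}{q_*}=\frac{y'}{1+y}=y'(1-x),$$
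and therefore
$$\pi_j(q)-\pi_j(q_*)=-jy_j+\sum_{i=1}^j i\,y_i\,x_{j-i}. \tag{14}$$

Uniformly on $X$, the coefficients $x_i$ and $y_i$ are $O(\|d\|)$ for $i\le2k$, and are $O(b)$ for $i<k$. Both $x_k$ and $y_k$ equal $d_k/\beta+O(b)$. So the last sum in (14) is $O(b\|d\|)$ when $j\le2k-1$. When $j=2k$, which occurs only in the real case, we have $\beta^2=1$ and the sum is $kd_k^2+O(b\|d\|)$.

Define $\ell(d)=-\sum_{j=1}^m j\,t_jy_j$. From (12)–(14) and $t_{2k}=-2$ we obtain
$$\operatorname{Re}\ell(d)\ge cD+2k\chi|d_k|^2-Cb\|d\|-C\delta. \tag{15}$$

We next show that
$$\|d\|^2\le C\big(D+\chi|d_k|^2+b^2\big)\qquad(q\in X). \tag{16}$$
Near $q_*$ this follows from (3). By compactness, it then suffices to show that the right side vanishes only at $q_*$. Suppose that it vanishes at $q$. Then all roots of $q$ lie in $Z$, and $q$ agrees with $q_*$ through order $k-1+\chi$ at the origin. Thus $\pi_j(q)=\pi_j(q_*)$ for $0\le j\le k-1+\chi$ and, by conjugation, for $|j|\le k-1+\chi$. These are at least $|Z|$ consecutive exponents. The corresponding Vandermonde system determines the multiplicity of each point of $Z$, so $q=q_*$.

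Combining (15) and (16) gives
$$\operatorname{Re}\ell(d)\ge c\big(D+\|d\|^2\big)-Cb^2-Cb\|d\|-C\delta .$$
Finally, use $Cb\|d\|\le\frac c2\|d\|^2+\frac{C^2}{2c}b^2$ and multiply $\ell$ by $2/c$. ∎
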